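# Doubly stochastic kernel regression: universal consistency and asymptotic normality for arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal regression estimator normalizes the columns of the kernel matrix, and the Nadaraya–Watson estimator normalizes its rows. We study the estimator that normalizes both. For i.i.d. data in a separable Hilbert space, with the Gaussian kernel and an explicit data-driven bandwidth, it is $L^p$-consistent for every distribution with $E|Y|^p<\infty$. In contrast, there is a distribution for which both one-sided normalizations fail with every bandwidth.

In $R^d$, for a class of rapidly decreasing kernels, we show that the sup-norm error of an approximate solution of the scaling equation is at most a constant times its residual. The constant depends on neither the design nor the bandwidth. We apply this to $\varphi$-mixing data with $\sum\varphi^{1/2}(n)<\infty$, no tied design points, bounded conditional moments of order $2+\delta$, and positive conditional variance. If $h\to0$ and $nh^d\to\infty$, the studentized estimator is asymptotically normal about its population version, in measure with respect to the design distribution. That distribution is unknown and need not have a density. At smooth points we also find the bias and the variance.

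**MSC:** 62G08; 62G20; 15B51

**Keywords:** Asymptotic normality; Universal consistency; Internal estimator; Sinkhorn scaling; Dependent data

## 1 Introduction

Let $(X_i,Y_i)$, $i\ge1$, be identically distributed observations from the regression model

$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0 .$$

The design points lie in $R^d$ or in a separable metric space. Their distribution is $\mu$, and $\sigma^2(x)=E(U_1^2|X_1=x)$.

Let $K_h(x,y)$ be a symmetric nonnegative kernel with bandwidth $h=h_n$ and $K_h(x,x)=1$. In $R^d$ we take $K_h(x,y)=K((x-y)/h)$, since the usual factor $h^{-d}$ would cancel. With $D(x)=\sum_{j=1}^nK_h(x,X_j)$, the classical kernel estimators are

$$\widehat m^{(\theta)}_{n,h}(x)=\sum_{i=1}^n\frac{Y_iK_h(x,X_i)}{D(x)^{1-\theta}D(X_i)^{\theta}},\qquad 0\le\theta\le1. \tag{1.1}$$

The value $\theta=0$ gives the Nadaraya–Watson estimator, $\theta=1$ an internal estimator, and $\theta=1/2$ a symmetrized one; see Mack and Müller [1], Jones et al. [2], and Linton and Jacho-Chávez [3]. Li, Li and Chen [4] proved asymptotic normality of the internal estimator for independent and $\varphi$-mixing data. They require a design density $f$ that is known and bounded away from zero on a compact support. Their limiting variance is proportional to $(\sigma^2(x)+m^2(x))/f(x)$.

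Each normalization has one desirable property. Unit row sums reproduce constants, which removes $m^2(x)$ from the variance. Unit column sums limit the total influence of an observation, which is the main hypothesis of Stone's consistency theorem [5]. To have both, let $\widehat F$ be the solution, positive at the design points, of

$$\widehat F(x)=\frac1n\sum_{j=1}^n\frac{K_h(x,X_j)}{\widehat F(X_j)}, \tag{1.2}$$

and define

$$\widehat m_n(x)=\sum_{i=1}^nw_i(x)Y_i,\qquad w_i(x)=\frac{K_h(x,X_i)}{n\,\max\{\widehat F(x),n^{-1/2}\}\,\widehat F(X_i)}. \tag{1.3}$$

The maximum, a device used by Spiegelman and Sacks [6] for the Nadaraya–Watson estimator, is inactive at the design points, because (1.2) gives $\widehat F(X_i)^2\ge1/n$. So the matrix $(w_j(X_i))$ is symmetric and doubly stochastic. By the theorem of Sinkhorn and Knopp [7], it is the limit of alternating internal and external normalizations.

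This smoother is not new. Milanfar [8] advocated it for image filtering. Equation (1.2) also characterizes penalized likelihood estimators of a root density, which Klonias [9] studied together with related regression estimators. Marshall and Coifman [10], Wormell and Reich [11], and Landa and Cheng [12] analyzed doubly stochastic kernels for regular positive densities on tori and compact manifolds. Mordant [13] obtained limit distributions with a shrinking bandwidth for the equivalent entropic self-transport problem, for smooth measures.

The difficulty with a general design is that each weight depends on the whole sample through a nonlinear system. Perturbation bounds for matrices with entries bounded away from zero, such as those of Landa [14], deteriorate as $h\to0$. We know of no earlier theory for (1.3) that allows an arbitrary design distribution and a vanishing bandwidth. This paper gives one, in three parts.

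First, we consider infinite dimensions. There the nearest neighbor and moving window rules can be inconsistent [15, 16], although universally consistent rules can be built from nets and Voronoi partitions [17, 18]. We show that Gaussian kernel averaging in a Hilbert space can be repaired by changing its normalization. For i.i.d. data, all the estimators (1.1) can fail, while (1.3) with a data-driven bandwidth is universally consistent.

Second, for the kernels of Assumption 2.2 in $R^d$, we prove that the scaling equation is stable in the supremum norm, uniformly over all measures and bandwidths. The estimate is local and needs no smallness hypothesis.

Third, we deduce asymptotic normality under the mixing rate and the conditional moment bound used in [4], without assuming that a design density exists.

For $\mathcal F_a^b=\sigma((X_i,Y_i),a\le i\le b)$, the mixing coefficients are

$$\varphi(n)=\sup_{j\ge1}\sup\{|P(B|A)-P(B)|:A\in\mathcal F_1^j,\ P(A)>0,\ B\in\mathcal F_{j+n}^\infty\}.$$

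We write $B(x,r)$ for the closed ball, $\mu_n$ for the empirical measure of $X_1,\dots,X_n$, and $P_ng=n^{-1}\sum_ig(X_i,Y_i)$. For a measure $\lambda$, put $K_h\lambda(x)=\int K_h(x,y)\lambda(dy)$. The measure with density $1/G$ with respect to $\nu$ is denoted by $\nu/G$. The positive constants $c,C$ do not depend on $n$ or $h$ and may change from line to line.

## 2 Some assumptions

The first assumption is used for consistency, and the others for the results in $R^d$.

**Assumption 2.1** The space $(\mathcal X,\rho)$ is a separable metric space and $K_h(x,y)=\kappa(\rho(x,y)/h)$. The function $\kappa$ is positive and nonincreasing, $\kappa(0)=1$, and $\kappa(2t)/\kappa(t)\to0$ as $t\to\infty$. Each $K_h$ is positive semidefinite.

**Assumption 2.2** The function $K:R^d\to[0,\infty)$ is even and continuous, with $K(0)=1$. For some smooth compactly supported $\chi$ equal to 1 on $[-1,1]^d$, and for every $s>0$, the Fourier transform of $K(\cdot)\chi(\cdot-z)$ has $L^1$ norm at most $C_s(1+|z|)^{-s}$ for all $z\in R^d$.

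**Assumption 2.3** For each $j$, the distribution of $((X_i,Y_i),(X_{i+j},Y_{i+j}))$ does not depend on $i$. Also, $\sum_n\varphi^{1/2}(n)<\infty$.

**Assumption 2.4** For some $\delta>0$, $\sup_xE(|Y_1|^{2+\delta}|X_1=x)<\infty$. We use bounded versions of $m$ and $\sigma^2$.

**Definition 2.1** Let $h\to0$ and $p_n=\mu(B(x,h))$. The point $x\in R^d$ is *regular* if the following conditions hold.

(a) We have $np_n\to\infty$, and there are $C,s>0$ such that $\mu(B(x,Rh))\le CR^s\mu(B(x,h/R))$ for all $n$ and all $R\ge1$.

(b) We have $\sigma^2(x)>0$, and the $\mu$-average of $|m-m(x)|+|\sigma^2-\sigma^2(x)|$ over $B(x,r)$ tends to zero as $r\to0$.

(c) Either the data are independent, or $P(X_1\in B(x,Rh),X_{1+j}\in B(x,Rh))=o(p_n)$ for all fixed $j,R\ge1$.

*Remark 2.1* Assumption 2.1 holds for $\kappa(t)=e^{-t^2}$ on a separable Hilbert space, and for $\kappa(t)=e^{-t}$ on $L^q[0,1]$ with $1\le q\le2$. Every separable metric space is homeomorphic to a subset of $\ell^2$, so it is covered after a change of metric.

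Assumption 2.2 holds for $e^{-|u|^2}$ and $e^{-|u|}$. Its Fourier condition also holds for every compactly supported kernel with an integrable Fourier transform, such as the product Epanechnikov kernel. It does not require positive definiteness.

## 3 Consistency and asymptotic normality of the doubly stochastic estimator

Let $M_n(h)$ be the least number of sets of diameter at most $h$ that cover $\{X_1,\dots,X_n\}$. Define

$$\widehat h_n=\min\{h=2^j:\ j\in Z,\ M_n(h)\le nh\}. \tag{3.1}$$

**Theorem 3.1** *Let Assumption 2.1 hold, and let the data be i.i.d. with $E|Y_1|^p<\infty$, where $1\le p<\infty$. Then the estimator (1.3) with bandwidth $\widehat h_n$ satisfies*

$$E\int|\widehat m_n(x)-m(x)|^p\,\mu(dx)\to0 .$$

*The same holds for deterministic bandwidths with $h_n\to0$ and $EM_n(h_n)=o(n)$.*

In $R^d$, the condition $nh_n^d\to\infty$ implies $EM_n(h_n)=o(n)$ for every $\mu$.

**Theorem 3.2** *There is a distribution with $X$ in the unit ball of $\ell^2$ and $Y=m(X)\in\{0,1\}$ such that, for i.i.d. data and the Gaussian kernel,*

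$$\liminf_{n\to\infty}E\int\inf_{h>0,\ 0\le\theta\le1}\big|\widehat m^{(\theta)}_{n,h}(x)-m(x)\big|\,\mu(dx)>0 .$$

The remaining results concern $R^d$ under Assumption 2.2. We show in Sect. 5 that, for every probability measure $\nu$, there is a unique function $F_\nu:R^d\to[0,\infty)$, positive $\nu$-a.e., with $F_\nu=K_h(\nu/F_\nu)$. Thus $\widehat F=F_{\mu_n}$. We write $F=F_\mu$.

**Theorem 3.3** *Let Assumption 2.2 hold, and let $h>0$.*

(i) *Let $\nu$ be any probability measure. Let $G:R^d\to[0,\infty)$ be a Borel function, positive $\nu$-a.e., such that $K_h(\nu/G)$ is bounded. Then, for all $s\ge0$ and $x\in R^d$,*

$$|F_\nu(x)-G(x)|\le C\sup_{y\in R^d}\frac{|K_h(\nu/G)(y)-G(y)|}{(1+|x-y|/h)^s}, \tag{3.2}$$

*where $C$ depends only on $K$, $d$ and $s$.*

(ii) *Under Assumption 2.3, for all $\mu$, $n$ and $x$,*

$$E\sup_{y\in B(x,h)}|\widehat F(y)-F(y)|^2\le C/n, \tag{3.3}$$

*where $C$ depends only on $K$, $d$ and $\sum\varphi^{1/2}(j)$.*

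(iii) *Let the data be i.i.d., let $n\ge3$, and suppose that $\zeta=\inf_{\operatorname{supp}\mu}F^2\ge(\log n)/n$. Then, with $C$ depending only on $K$ and $d$,*

$$E\sup_{\operatorname{supp}\mu}|\widehat F/F-1|\le C\sqrt{(\log n)/(n\zeta)} .$$

*Remark 3.1* Suppose that $\mu(B(x,r))\asymp r^{d_0}$ for $x\in\operatorname{supp}\mu$ and $r\le1$, and let $h\le1$. Then (5.4) below gives $F\le Ch^{d_0/2}$, and the equation for $F$ gives $\zeta\ge ch^{d_0}$. So all the scaling factors have relative error $O_P(\sqrt{\log n/(nh^{d_0})})$ once $nh^{d_0}/\log n$ is large. Neither the support nor the measure has to be smooth.

The population version of the estimator and its estimated variance are

$$m_h(x)=\int\frac{K_h(x,y)m(y)}{F(x)F(y)}\,\mu(dy),\qquad \widehat s_n^2(x)=\sum_{i=1}^nw_i^2(x)\big(Y_i-\widehat m_n(x)\big)^2 .$$

Put $T_n(x)=(\widehat m_n(x)-m_h(x))/\widehat s_n(x)$, with $T_n(x)=0$ if $\widehat s_n(x)=0$. Let $\Phi$ be the standard normal distribution function.

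**Theorem 3.4** *Let Assumptions 2.2–2.4 hold, and let $h=h_n\to0$ be deterministic.*

(i) *At every regular point, $T_n(x)\xrightarrow{\mathscr D}N(0,1)$. If also $|m(y)-m(x)|\le C|y-x|^\beta$ for all $y$ and some $\beta>0$, and $np_nh^{2\beta}\to0$, then $m_h(x)$ may be replaced by $m(x)$.*

(ii) *Suppose that $nh^d\to\infty$ and $\sigma^2>0$ $\mu$-a.e. Suppose also that the data are independent, or that $P(X_1=X_{1+j})=0$ for all $j\ge1$. Then, with no further condition on $\mu$, $m$ or $\sigma^2$,*

$$\int\sup_t|P(T_n(x)\le t)-\Phi(t)|\,\mu(dx)\to0. \tag{3.4}$$

For the last result, let $I_K=\int K(u)\,du$ and $\Sigma=I_K^{-1}\int uu^{\top}K(u)\,du$.

**Theorem 3.5** *Let Assumptions 2.2–2.4 hold, with $h\to0$ and $nh^d\to\infty$. Suppose that $\mu$ has a density $f$ in a neighborhood of $x$, that $f$, $m$ and $\sigma^2$ are continuous at $x$, and that $f(x)\sigma^2(x)>0$. Suppose that each pair $(X_1,X_{1+j})$ has a bounded density near $(x,x)$. Then*

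$$\sqrt{nh^d}\,[\widehat m_n(x)-m_h(x)]\xrightarrow{\mathscr D}N\Big(0,\frac{\sigma^2(x)}{f(x)}\,\frac{\int K^2}{I_K^2}\Big). \tag{3.5}$$

*If, in addition, $f$ is differentiable at $x$ and $m$ is twice differentiable at $x$, then*

$$m_h(x)-m(x)=\frac{h^2}2\Big[\operatorname{tr}\big(\Sigma\nabla^2m(x)\big)+\frac{\nabla m(x)^\top\Sigma\nabla f(x)}{f(x)}\Big]+o(h^2). \tag{3.6}$$

*In that case $m_h(x)$ may be replaced by $m(x)$ in (3.5) when $nh^{d+4}\to0$.*

*Remark 3.2* The variance in (3.5) is that of [4, Theorem 3.2] with the term $m^2(x)$ removed, although $f$ is now unknown. On the other hand, (3.6) uses differentiability of $f$ at $x$, which is not needed when $f$ is known. The design term in (3.6) is half of that of the Nadaraya–Watson estimator. This agrees with the diffusion generator known from [10–12]. Here $\mu$ is arbitrary outside a neighborhood of $x$.

## 4 Conclusion

Normalizing the kernel both internally and externally gives an estimator with a distribution-free theory. The column constraint replaces the finite-dimensional covering argument in Stone's condition, and this gives consistency in Hilbert spaces. In $R^d$, inequality (3.2) reduces the nonlinear scaling problem to a linear kernel average, to which the usual tools for dependent data apply.

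Three restrictions remain. Theorem 3.1 is proved only for independent data and positive semidefinite kernels. The constants in Theorem 3.3 depend on the dimension. For a general singular design, (3.4) gives convergence in $\mu$-measure, and we do not know whether it holds almost everywhere.

## 5 Some lemmas and the proofs of main results

**Lemma 5.1** (see [4, Lemmas 5.2–5.4] and the references there) *Let Assumption 2.3 hold, and let $Z_i=g(X_i,Y_i)$ be real and centered. Then $|EZ_1Z_{1+j}|\le2\varphi^{1/2}(j)EZ_1^2$. A sum of $N$ consecutive $Z_i$ has fourth moment at most $C(NEZ_1^4+N^2(EZ_1^2)^2)$, where $C$ depends only on $\varphi$. If $\xi_1,\dots,\xi_L$ have modulus at most 1 and depend on successive blocks of observations at least $j$ apart, then $|E\prod\xi_l-\prod E\xi_l|\le16L\varphi(j)$.*

In particular, for real or complex $g$ and any finite set $J$ of indices,

$$E\Big|\sum_{i\in J}\big(g(X_i,Y_i)-Eg(X_i,Y_i)\big)\Big|^2\le C|J|\,E|g(X_1,Y_1)|^2. \tag{5.1}$$

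**Lemma 5.2** *Let Assumption 2.3 hold, and let $Z_i=g_n(X_i,Y_i)$ be centered, with $c\le v_n=EZ_1^2\le C$. Suppose that $EZ_1Z_{1+j}\to0$ for each $j\ge1$, and that $EZ_1^2I(|Z_1|>\eta\sqrt n)\to0$ for each $\eta>0$. Then $(nv_n)^{-1/2}\sum_{i=1}^nZ_i\xrightarrow{\mathscr D}N(0,1)$.*

*Proof* Truncate at $\eta_n\sqrt n$, with $\eta_n\to0$ slowly, and center again. This changes $Z_1$ by $o(1)$ in $L^2$, so by (5.1) we may assume that $|Z_i|\le2\eta_n\sqrt n$. Lemma 5.1 and dominated convergence give $\sum_{j\ge1}|EZ_1Z_{1+j}|\to0$. Hence $N$ consecutive terms have variance $N(v_n+o(1))$, uniformly in $N$.

As in [4], use Bernstein blocks. Take $L=\lfloor n^{1/4}\rfloor$ blocks of length $N=\lfloor n/L\rfloor-\lfloor\sqrt n\rfloor$, separated by gaps of length $\lfloor\sqrt n\rfloor$. The other $O(n^{3/4})$ terms are negligible by (5.1). Since $\varphi(j)=O(j^{-2})$, the characteristic function of the sum of the blocks factorizes up to $o(1)$. The Lyapunov ratio of order four is at most $Cn^{-2}L(N\eta_n^2n+N^2)=O(\eta_n^2+1/L)$, which tends to zero. □

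For a finitely supported measure $\sum\nu_i\delta_{x_i}$, the scaling equation is the first-order condition for minimizing

$$\tfrac12\sum_{i,j}\nu_i\nu_jK_h(x_i,x_j)e^{u_i+u_j}-\sum_i\nu_iu_i,\qquad e^{u_i}=1/F_\nu(x_i).$$

The diagonal terms make this function strictly convex and coercive. So (1.2) has exactly one solution, in any space.

**Lemma 5.3** *Let $k=(k_{ij})_{0\le i,j\le n}$ be positive semidefinite, with nonnegative entries and unit diagonal. Let positive numbers $\alpha_i$ and $\beta_i$ make $W=(\alpha_ik_{ij}\alpha_j)_{0\le i,j\le n}$ and $(\beta_ik_{ij}\beta_j)_{1\le i,j\le n}$ doubly stochastic. Put $S=\sum_{j\ge1}k_{0j}\beta_j$ and $w_j=k_{0j}\beta_j/\max(S,1)$. Then*

$$w_j\le6W_{0j},\qquad \sum_{j\ge1}w_j^2+I\Big(\sum_{j\ge1}w_j\ne1\Big)\le6W_{00}^{1/2}.$$

*Proof* Let $z=(0,\beta_1-\alpha_1,\dots,\beta_n-\alpha_n)^\top$ and $e_0=(1,0,\dots,0)^\top$. For $j\ge1$, the $j$th entry of $k(z-\alpha_0e_0)$ is $1/\beta_j-1/\alpha_j$. Since $k$ is nonnegative as a quadratic form at $z-\alpha_0e_0/2$,

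$$\sum_{j\ge1}\frac{(\beta_j-\alpha_j)^2}{\alpha_j\beta_j}=-z^\top k(z-\alpha_0e_0)\le\frac{\alpha_0^2}4\le\frac14 .$$

Thus $1/2\le\beta_j/\alpha_j\le2$. It follows that

$$1/\alpha_0=\alpha_0+\sum_{j\ge1}k_{0j}\alpha_j\le1+2S\le3\max(S,1).$$

This gives $w_j\le6W_{0j}$. It also gives $w_j\le3\alpha_0$, because $k_{0j}\beta_j\le1$. Finally, $\sum w_j\le1$, with equality unless $S<1$, and in that case $3\alpha_0\ge1$. □

The next three lemmas are under Assumption 2.2. Fix $\ell\in(0,1]$ with $K\ge1/2$ on $[-\ell,\ell]^d$. Tile $R^d$ by the cells $Q_v=x_0+\ell h(v+[0,1)^d)$, $v\in Z^d$, where $x_0$ is arbitrary. Fourier inversion gives functions $\psi_v$ such that

$$K_h(x,y)=\int e^{it\cdot(x-y)/h}\psi_{v-w}(t)\,dt\quad(x\in Q_v,\ y\in Q_w),\qquad\int|\psi_v|\le\gamma_v . \tag{5.2}$$

The numbers $\gamma_v=\gamma_{-v}$ depend only on $K$ and decrease faster than every power of $|v|$. In particular, $K_h\le\gamma_{v-w}$ on $Q_v\times Q_w$. Put $\Gamma=\sum\gamma_v$.

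For a locally finite measure $\lambda$ we have $K_h\lambda\ge\lambda(Q)/2$ on each cell $Q$. Therefore

$$\int_Q\frac{d\lambda}{K_h\lambda}\le2,\qquad\lambda(Q)^2\le2\int_QK_h\lambda\,d\lambda. \tag{5.3}$$

Taking $\lambda=\nu/F_\nu$, we see that every solution of the scaling equation satisfies

$$\int_Q\frac{d\nu}{F_\nu^2}\le2,\qquad\int_Q\frac{d\nu}{F_\nu}\le\sqrt{2\nu(Q)}. \tag{5.4}$$

**Lemma 5.4** *For every probability measure $\nu$ there is a solution $F_\nu$. It is bounded, continuous, and positive on $\operatorname{supp}\nu$.*

*Proof* Let finitely supported probability measures $\nu_N$ converge weakly to $\nu$. By (5.4), the measures $\lambda_N=\nu_N/F_{\nu_N}$ give mass at most $\sqrt2$ to each cell. Along a subsequence they converge vaguely to a measure $\lambda$ with bounded cell masses.

Since $K$ is uniformly continuous and $\Gamma<\infty$, we have $K_h\lambda_N\to K_h\lambda$ locally uniformly. Passing to the limit in $\nu_N=(K_h\lambda_N)\lambda_N$ gives $\nu=(K_h\lambda)\lambda$. The function $K_h\lambda$ is positive on $\operatorname{supp}\lambda=\operatorname{supp}\nu$, and it is the required solution. □

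The next lemma holds with the same constants for all measures. This is why the design plays no role in Theorem 3.3(i) and (ii).

**Lemma 5.5** *Let $\lambda$ have bounded cell masses, and put $H=K_h\lambda$. Let $\mathcal S$ be the operator on $L^2(\lambda)$ with kernel $K_h(x,y)/\sqrt{H(x)H(y)}$. Then*

$$\|I_{Q_v}\mathcal SI_{Q_w}\|\le2\gamma_{v-w},\qquad\langle g,g+\mathcal Sg\rangle\ge c_0\|g\|^2,\quad c_0=\frac1{6\Gamma+4}.$$

*Proof* By (5.3), the Hilbert–Schmidt norm of the block is at most $2\gamma_{v-w}$. In particular, $\mathcal S$ is bounded.

Write $g=u\sqrt H$ and

$$\mathcal E=\iint K_h(x,y)\big(u(x)+u(y)\big)^2\lambda(dx)\lambda(dy)=2\langle g,g+\mathcal Sg\rangle .$$

For each cell $Q$, the integral of $(u(x)+u(y))^2$ over $Q\times Q$ equals $2\lambda(Q)\int_Qu^2d\lambda+2(\int_Qu\,d\lambda)^2$. Hence

$$\sum_Q\lambda(Q)\int_Qu^2\,d\lambda\le\mathcal E .$$

Let $A$ be the set of pairs $(x,y)$ for which the cell of $x$ has at least as much $\lambda$-mass as the cell of $y$. By symmetry and the inequality $u(y)^2\le2u(x)^2+2(u(x)+u(y))^2$,

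$$
\begin{aligned}
\|g\|^2&\le\iint_AK_h(x,y)\big(u(x)^2+u(y)^2\big)\lambda(dx)\lambda(dy)\\
&\le3\iint_AK_h(x,y)u(x)^2\lambda(dx)\lambda(dy)+2\mathcal E\\
&\le3\Gamma\sum_Q\lambda(Q)\int_Qu^2d\lambda+2\mathcal E\le(3\Gamma+2)\mathcal E .\qquad\square
\end{aligned}
$$

**Lemma 5.6** *Let $\nu$ and $G$ be as in Theorem 3.3(i), and put $e=K_h(\nu/G)-G$. For every $s>0$ there is $C=C(K,d,s)$ such that, for all $v$,*

$$\int_{Q_v}\Big|\frac1{F_\nu}-\frac1G\Big|\,d\nu+\sup_{Q_v}|F_\nu-G|\le C\sum_w(1+|v-w|)^{-s}\sup_{Q_w}|e|. \tag{5.5}$$

*In particular, $F_\nu$ is unique.*

*Proof* We first turn the comparison into an exact linear equation. Put

$$a=1/G,\quad b=1/F_\nu,\quad\lambda=(a+b)\nu,\quad H=K_h\lambda,\quad\tau=\frac{b-a}{b+a}.$$

The measure $\lambda$ has bounded cell masses, and $|\tau|\le1$. Almost everywhere, $bK_h(b\nu)=1$ and $aK_h(a\nu)=1+ae$. Subtract these equations and use

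$$b(x)b(y)-a(x)a(y)=\tfrac12(a+b)(x)\,(a+b)(y)\,\big(\tau(x)+\tau(y)\big).$$

This gives $\tau H+K_h(\tau\lambda)=-(1-\tau)e$. With $g=\tau\sqrt H$, the equation reads

$$g+\mathcal Sg=r,\qquad r=-(1-\tau)e/\sqrt H. \tag{5.6}$$

Let $\|\cdot\|_w$ be the norm of $L^2(Q_w,\lambda)$. We have $\sup_w\|g\|_w<\infty$, and (5.3) gives

$$\|r\|_w\le2\sqrt2\sup_{Q_w}|e|,\qquad\int_{Q_w}|b-a|\,d\nu=\int_{Q_w}|\tau|\,d\lambda\le\sqrt2\|g\|_w. \tag{5.7}$$

We now localize (5.6) by conjugating with a slowly varying weight, as in the method of Combes and Thomas [19]. It suffices to treat $s\ge d$. Let $\omega$ equal $\omega_w=(1+\eta|w-v|)^{-s}$ on $Q_w$. Then $\omega g\in L^2(\lambda)$ and

$$|\omega_{w'}/\omega_w-1|\le(1+\eta|w'-w|)^s-1 .$$

By Lemma 5.5 and Young's convolution inequality,

$$\|\mathcal S(\omega g)-\omega\mathcal Sg\|\le2\sum_w\gamma_w\big((1+\eta|w|)^s-1\big)\,\|\omega g\|\le\frac{c_0}2\|\omega g\|,$$

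provided that $\eta=\eta(K,d,s)>0$ is small. Apply the second part of Lemma 5.5 to $\omega g$ and use (5.6). We get $c_0\|\omega g\|\le\|\omega r\|+\frac{c_0}2\|\omega g\|$. Thus $\|\omega g\|$ is bounded by the right side of (5.5).

By (5.7), the integral in (5.5) is at most $\sqrt2\|\omega g\|$. Also $F_\nu-G=K_h(\tau\lambda)+e$, and on $Q_v$,

$$|K_h(\tau\lambda)|\le\sqrt2\sum_w\gamma_{v-w}\|g\|_w\le C\|\omega g\| .$$

This proves (5.5). Any other solution $G$ is bounded by (5.4) and has $e=0$, so it equals $F_\nu$. □

*Proof of Theorem 3.1* Let $X_0$ be an independent point with distribution $\mu$, and let $M^+(h)$ be the covering number of $\{X_0,\dots,X_n\}$. Call a random bandwidth $h'$ *admissible* if it is a symmetric function of these $n+1$ points, and if $h'\to0$ and $M^+(h')/n\to0$ in probability. The deterministic bandwidths in the theorem are admissible.

For (3.1), let $h^*$ be the least dyadic $h$ with $M^+(h)\le2nh$. By separability, $M^+(h)/n\to0$ in probability for each fixed $h$. So $h^*$ and $2h^*$ are admissible. The inequalities $M_n\le M^+\le2M_n$ show that $\widehat h_n\in\{h^*,2h^*\}$.

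Let $W=(\alpha_iK_{h'}(X_i,X_j)\alpha_j)_{0\le i,j\le n}$ be the doubly stochastic matrix for an admissible $h'$. By exchangeability, for Borel $g\ge0$,

$$E\sum_jW_{0j}g(X_j)=\frac1{n+1}E\sum_{i,j}W_{ij}g(X_j)=\int g\,d\mu. \tag{5.8}$$

If the points with indices in $A$ form a set of diameter at most $h'$, then $\kappa(1)\alpha_i\sum_{j\in A}\alpha_j\le1$ for $i\in A$. Hence $\sum_{i\in A}\alpha_i^2\le1/\kappa(1)$, and

$$EW_{00}=\frac{E\operatorname{tr}W}{n+1}\le\frac{EM^+(h')}{\kappa(1)(n+1)}\to0. \tag{5.9}$$

Given $r,\varepsilon>0$, choose Borel sets $A_1,\dots,A_L$ of diameter at most $r/2$ whose union has $\mu$-measure at least $1-\varepsilon$. The entries of $W$ sum to $n+1$, so

$$\Big(\sum_{X_i\in A_l}\alpha_i\Big)^2\le\frac{n+1}{\kappa(r/(2h'))} .$$

Pairs with a point outside the union carry total weight at most twice the number of such points. By exchangeability,

$$E\sum_jW_{0j}I(\rho(X_0,X_j)>r)\le2\varepsilon+L^2E\frac{\kappa(r/h')}{\kappa(r/(2h'))}=2\varepsilon+o(1). \tag{5.10}$$

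The weights $w_j=w_j(X_0)$ are those of Lemma 5.3, with $\beta_j=1/(\sqrt n\widehat F(X_j))$. Add (5.8)–(5.10) over the at most two admissible bandwidths. We obtain $E\sum w_jg(X_j)\le12\int g\,d\mu$ and

$$E\sum_jw_j^2+P\Big(\sum_jw_j\ne1\Big)+E\sum_jw_jI(\rho(X_0,X_j)>r)\to0. \tag{5.11}$$

The rest is Stone's argument [5]. Jensen's inequality gives $E|\sum w_jY_j|^p\le12E|Y_1|^p$. The estimator is linear in the responses, so by truncation it suffices to prove $L^1$ convergence for bounded $Y$. In that case $E(\sum w_jU_j)^2\le CE\sum w_j^2\to0$.

If $g$ is bounded and Lipschitz, (5.11) gives $E|\sum w_jg(X_j)-g(X_0)|\to0$. Hence

$$\limsup_nE\Big|\sum_jw_jm(X_j)-m(X_0)\Big|\le13\int|m-g|\,d\mu .$$

Such functions $g$ are dense in $L^1(\mu)$, and the theorem follows. □

*Proof of Theorem 3.2* We use a tree with mass on both its vertices and its ends, in the spirit of the known counterexamples to differentiation of measures (see [15]).

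Let $(e_u)$ be orthonormal vectors indexed by the nonempty finite binary words. For a finite or infinite word $u$, with prefixes $u|l$, put

$$z(u)=\sum_{1\le l\le|u|}\frac{e_{u|l}}{\sqrt{l(l+1)}} .$$

Call $z(u)$ a leaf if $u$ is infinite. The squared distance from a leaf to its prefix of length $j$ is $1/(j+1)$. The squared distance between two leaves whose longest common prefix has length $j$ is $2/(j+1)$.

Let $c_j=1/((j+1)(j+2))$ and $0<\pi_0\le1/2$. With probability $\pi_0$, let $X$ be a uniformly distributed leaf. With probability $(1-\pi_0)c_j$, let it be $z(u)$ for a uniform word $u$ of length $j\ge0$. Let $Y$ be the indicator that $X$ is a leaf.

Fix a leaf $x$ and put $J=\lfloor\frac23\log_2n\rfloor$. Let $L_j$ count the sample leaves whose longest common prefix with $x$ has length $j$, so that $EL_j\le n\pi_02^{-j}$. With probability tending to 1, uniformly in $x$, both of the following hold:

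- $L_j=0$ for all $j>2J$, since $n2^{-2J}\to0$;
- every word of length $j\le J$ occurs at least $nc_j2^{-j-2}$ times, by Chernoff's inequality and a union bound.

On this event, for every $t=h^{-2}$ and every leaf $y$,

$$D(y)\ge\Lambda_t:=\max_{j\le J}nc_j2^{-j-2}e^{-t/(j+1)} .$$

For $j\le2J$ and $j'=\lceil j/2\rceil$, we have $e^{-2t/(j+1)}\le e^{-t/(j'+1)}\le\Lambda_t2^{j'+2}/(nc_{j'})$. Only leaves contribute to the sum (1.1), so

$$\sup_{h,\theta}\widehat m_{n,h}^{(\theta)}(x)\le\sum_{j\ge0}\frac{L_j2^{j'+2}}{nc_{j'}} .$$

The right side has expectation at most $C\pi_0$, with an absolute constant $C$. Choose $\pi_0$ with $C\pi_0\le1/8$. Then the supremum is at most $1/2$ with probability at least $3/4-o(1)$, while $m(x)=1$. The lower limit in the theorem is therefore at least $3\pi_0/8$. □

*Proof of Theorem 3.3* Part (i) follows from Lemma 5.6 with $s+d+1$ in place of $s$.

For (ii), take $\nu=\mu_n$ and $G=F$, so that $e=K_h((\mu_n-\mu)/F)$. Put

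$$\xi_w(t)=\int_{Q_w}\frac{e^{-it\cdot y/h}}{F(y)}\,(\mu_n-\mu)(dy).$$

By (5.1) and (5.4), $E|\xi_w(t)|^2\le C/n$. By (5.2),

$$\sup_{Q_v}|e|\le\sum_w\int|\psi_{v-w}(t)|\,|\xi_w(t)|\,dt .$$

Lemma 5.6 and Minkowski's inequality give, for all $v$,

$$E\Big(\int_{Q_v}\Big|\frac1{\widehat F}-\frac1F\Big|\,d\mu_n+\sup_{Q_v}|\widehat F-F|\Big)^2\le\frac Cn. \tag{5.12}$$

A ball of radius $h$ meets a bounded number of cells, so (3.3) follows.

For (iii), let $q=2\log n$. Bernstein's inequality gives

$$(E|\xi_w(t)|^q)^{1/q}\le C\big(\sqrt{q/n}+q/(n\sqrt\zeta)\big)\le C\sqrt{(\log n)/n} .$$

As above, the same bound holds for the $L^q$ norm of $\sup_{Q_v}|\widehat F-F|$. By (5.4) and Young's inequality, $\sum_v\sup_{Q_v}F^2\le2\Gamma^2$. Hence at most $2\Gamma^2/\zeta\le Cn$ cells meet $\operatorname{supp}\mu$. Taking the maximum over them costs a factor $(Cn)^{1/q}\le C$. It remains to divide by $\sqrt\zeta$. □

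*Proof of Theorem 3.4(i)* Place the grid so that $x\in Q_0$. Write

$$k=K_h(x,\cdot),\quad a=1/F,\quad b=1/\widehat F,\quad\bar m=m_h(x),\quad V_n=\int k^2a^2\,d\mu .$$

For $0<\varepsilon<1$, let $D_\varepsilon=\{k>\varepsilon\}$. This set lies in a ball $B(x,R_\varepsilon h)$, so it meets a bounded number of cells. With $s$ from Definition 2.1, put

$$t_\varepsilon=\sum_v\min(\varepsilon,\gamma_v)^{1/2}(1+|v|)^s .$$

Then $t_\varepsilon\to0$ as $\varepsilon\to0$. Below we let $n\to\infty$ first and $\varepsilon\to0$ afterwards.

*Step 1: the population quantities.* Condition (a) gives $\mu(Q_w)\le C(1+|w|)^sp_n$. By (5.4), $F\le C_R\sqrt{p_n}$ on $B(x,Rh)$.

By uniform continuity there is $r=r(\varepsilon)\le1$ such that $K_h(y,z)\ge\varepsilon/2$ for $y\in D_\varepsilon$ and $z\in B(x,rh)$. The equation for $F$ then gives $F(y)\ge c\varepsilon\mu(B(x,rh))/\sqrt{p_n}$. Using (a) again, and (5.4) for the upper bound on $V_n$, we get

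$$c_\varepsilon\sqrt{p_n}\le F\le C_\varepsilon\sqrt{p_n}\ \text{ on }D_\varepsilon,\qquad F(x)\asymp\sqrt{p_n},\qquad V_n\asymp1. \tag{5.13}$$

Outside $D_\varepsilon$, (5.4) gives

$$\int_{D_\varepsilon^c}ka^2\,d\mu+\frac1{F(x)}\int_{D_\varepsilon^c}ka\,d\mu\le Ct_\varepsilon. \tag{5.14}$$

The functions $m$ and $\sigma^2$ are bounded. So conditions (a) and (b), with (5.13) and (5.14), yield

$$\bar m\to m(x),\qquad\int ka^2\big(|m-\bar m|+|\sigma^2-\sigma^2(x)|\big)\,d\mu\to0. \tag{5.15}$$

*Step 2: linearization.* By (3.3) and $np_n\to\infty$, we have $\widehat F(x)/F(x)\to1$ in probability. With probability tending to 1, the maximum in (1.3) is inactive, and

$$\widehat F(x)\big(\widehat m_n(x)-\bar m\big)=P_n[kb(Y-\bar m)] .$$

We claim that

$$\sqrt n\,P_n[k(b-a)(Y-\bar m)]=o_P(1). \tag{5.16}$$

Put $A_v=1+\sqrt n\sup_{Q_v}|\widehat F-F|$, so that $EA_v^2\le C$ by (5.12). At the design points, $b\le\sqrt n$ and $b-a=ab(F-\widehat F)$. Hence, at those in $Q_v$,

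$$b\le A_va,\qquad\sqrt n\,|b-a|\le A_v^2a^2. \tag{5.17}$$

The contribution of $D_\varepsilon^c$ to (5.16) is therefore at most

$$\sum_v\min(\varepsilon,\gamma_v)A_v^2\,P_n[I_{Q_v}a^2|Y-\bar m|]. \tag{5.18}$$

Each empirical average here has bounded expectation, by (5.4) and Assumption 2.4. By subadditivity of the square root and the Cauchy–Schwarz inequality, the square root of (5.18) has expectation at most $Ct_\varepsilon$.

On $D_\varepsilon$, write $Y-\bar m=U+(m(X)-\bar m)$. The second part contributes $o_P(1)$, by (5.15) and (5.17). For the first part, use

$$b-a=-a^2(\widehat F-F)+a^2b(\widehat F-F)^2 .$$

By (5.13) and (5.17), the quadratic term contributes

$$O_P(n^{-1/2})\,P_n[I_{D_\varepsilon}ka^3|U|]=O_P\big((np_n)^{-1/2}\big).$$

For the linear term, note that $\widehat F-F=K_h(b\mu_n-a\mu)$. By (5.2),

$$P_n[I_{D_\varepsilon}ka^2U(\widehat F-F)]=\sum_{v:\,Q_v\cap D_\varepsilon\neq\emptyset}\ \sum_w\int\psi_{v-w}(t)\,\Xi_v(t)\,\Lambda_w(t)\,dt,$$

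where

$$\Xi_v(t)=P_n[I_{D_\varepsilon\cap Q_v}ka^2Ue^{it\cdot X/h}],\qquad\Lambda_w(t)=\int_{Q_w}e^{-it\cdot y/h}\,(b\mu_n-a\mu)(dy).$$

The variable $\Xi_v(t)$ is centered, so $E|\Xi_v(t)|^2\le C_\varepsilon/(np_n)$ by (5.1), (5.4) and (5.13). Also $E|\Lambda_w(t)|^2\le C/n$, by (5.12) and the bound on $\xi_w(t)$. By the Cauchy–Schwarz inequality, the linear term contributes $O_P((np_n)^{-1/2})$ to (5.16). This proves the claim.

*Step 3: the leading term.* Let $Z_i=k(X_i)a(X_i)(Y_i-\bar m)$. The definition of $\bar m$ gives $EZ_1=0$, and (5.15) gives $EZ_1^2=\sigma^2(x)V_n+o(1)$.

Split $Z_i=Z_i'+Z_i''$, where $Z_i'=Z_iI(X_i\in D_\varepsilon,|Y_i|\le1/\varepsilon)$. By (5.13), (5.14) and Assumption 2.4,

$$|Z_i'|\le C_\varepsilon p_n^{-1/2}I\big(X_i\in B(x,R_\varepsilon h)\big),\qquad E(Z_i'')^2\le C(t_\varepsilon+\varepsilon^\delta). \tag{5.19}$$

Together with condition (c), this gives $EZ_1Z_{1+j}\to0$ for each $j\ge1$. Since $np_n\to\infty$, it also gives the Lindeberg condition. Lemma 5.2 and Step 2 show that

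$$\frac{\sqrt n\,F(x)\,(\widehat m_n(x)-\bar m)}{\sigma(x)\sqrt{V_n}}\xrightarrow{\mathscr D}N(0,1). \tag{5.20}$$

*Step 4: studentization.* With probability tending to 1,

$$n\widehat F(x)^2\widehat s_n^2(x)=P_n\big[k^2b^2(Y-\widehat m_n(x))^2\big].$$

First, $n^{-1}\sum Z_i^2-EZ_1^2=o_P(1)$. Indeed, by (5.19) and (5.1), the part $(Z_i'')^2$ is small in $L^1$, and the average of $(Z_i')^2$ has variance at most $C_\varepsilon/(np_n)$.

Next, we may replace $a$ by $b$ in $n^{-1}\sum Z_i^2$. At the design points in $D_\varepsilon$, (5.13) and (5.17) give $\max|b/a-1|=o_P(1)$. The contribution of $D_\varepsilon^c$ is bounded as in (5.18), with $(Y-\bar m)^2$ in place of $|Y-\bar m|$.

Finally, we may replace $\bar m$ by $\widehat m_n(x)$, since their difference is $o_P(1)$ and $P_n[k^2b^2]\le C$ by (5.4). Thus

$$nF(x)^2\widehat s_n^2(x)=\sigma^2(x)V_n+o_P(1),$$

and (5.20) gives $T_n(x)\xrightarrow{\mathscr D}N(0,1)$.

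Under the Hölder condition, (5.4) gives

$$|\bar m-m(x)|\le\frac C{F(x)}\sum_v\gamma_vh^\beta(1+|v|)^\beta\sqrt{\mu(Q_v)}\le Ch^\beta .$$

Since $1/\widehat s_n(x)=O_P(\sqrt{np_n})$, the last assertion follows. The whole proof also applies along any subsequence on which $x$ is regular. □

*Proof of Theorem 3.4(ii)* Covering a ball by sets of diameter at most $r$ gives the standard inequality

$$\int_{B(y,R)}\frac{\mu(dx)}{\mu(B(x,r))}\le C(R/r)^d,\qquad0<r\le R. \tag{5.21}$$

It has three consequences. First, $1/(n\mu(B(x,h)))\to0$ in $\mu$-measure, because $nh^d\to\infty$. Second, by Fubini's theorem, the functions

$$G_n(x)=\sum_{j\ge0}2^{-(2d+1)j}\frac{\mu(B(x,2^jh))}{\mu(B(x,2^{-j}h))}$$

satisfy $\int G_n\,d\mu\le C$. Third, if there are no ties, then for all $j,R\ge1$,

$$\int\frac{P(X_1\in B(x,Rh),X_{1+j}\in B(x,Rh))}{\mu(B(x,h))}\,\mu(dx)\le CR^dP(|X_1-X_{1+j}|\le2Rh)\to0 .$$

Let $\Delta_n(x)\in[0,1]$ be the integrand in (3.4). If (3.4) fails, then $\mu(\Delta_n>\varepsilon)>\varepsilon$ along a subsequence, for some $\varepsilon>0$. Pass to a further subsequence along which the first and third convergences hold $\mu$-a.e., for all integers $j,R$.

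For a large constant $M$, each set $\{\Delta_n>\varepsilon,\ G_n\le M\}$ has measure at least $\varepsilon/2$. So the points lying in infinitely many of these sets form a set of positive measure. The bound $G_n(x)\le M$ implies the inequality in (a), with $s=2d+1$. Condition (b) holds a.e. by the Lebesgue–Besicovitch differentiation theorem.

Hence some $x$ is regular along a subsequence on which $\Delta_n(x)>\varepsilon$. This contradicts part (i). □

*Proof of Theorem 3.5* The point $x$ is regular, with $p_n\asymp h^d$, so (5.20) holds. We identify $F$ by applying Lemma 5.6 to a trial function.

Choose a ball about $x$ on which $\mu$ has density $f$ and $f(x)/2\le f\le2f(x)$. Let $q=\sqrt f$ on this ball and $q=\sqrt{f(x)}$ elsewhere. Take $G=(I_Kh^d)^{1/2}q$ and $e=K_h(\mu/G)-G$. For $y=x+hz$ with $|z|\le h^{-1/2}$, the rapid decrease of $K$ gives, for every $N$,

$$e(y)=(h^d/I_K)^{1/2}\int K(u)\big(q(y+hu)-q(y)\big)\,du+O(h^N).$$

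By continuity of $q$ at $x$, this is $o(h^{d/2})$, uniformly in such $z$. If $q$ is differentiable at $x$, its linear part cancels because $K$ is even, and the bound becomes $o(h^{d/2+1})(1+|z|)$. For $|z|>h^{-1/2}$, we use

$$|e(y)|\le Ch^{-d/2}\le Ch^{d/2+2}|z|^{2d+4} .$$

Let $j=0$ in the continuous case and $j=1$ in the differentiable case. Lemma 5.6, with $x\in Q_0$ and $s=3d+5$, gives, uniformly in $v$,

$$\int_{Q_v}\Big|\frac1F-\frac1G\Big|\,d\mu+\sup_{Q_v}|F-G|\le o(h^{d/2+j})(1+|v|)^{2d+4}. \tag{5.22}$$

Thus $F^2\sim I_Kh^df(x)$, uniformly on each ball $B(x,Rh)$. With (5.14), this gives $V_n\to I_K^{-1}\int K^2$, and (3.5) follows from (5.20).

For the bias, start from

$$F(x)\big(m_h(x)-m(x)\big)=\int K_h(x,y)\big(m(y)-m(x)\big)\frac{\mu(dy)}{F(y)} .$$

Since $m$ is bounded and differentiable at $x$, we have $|m(y)-m(x)|\le C|y-x|$ for all $y$. By (5.22) with $j=1$, replacing $F(y)$ by $G(y)$ changes the integral by $o(h^{d/2+2})$. The integral therefore equals

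$$(h^d/I_K)^{1/2}\int K(u)\big(m(x+hu)-m(x)\big)q(x+hu)\,du+o(h^{d/2+2}).$$

By Taylor expansion at $x$, this is

$$(I_Kh^d)^{1/2}h^2\Big[\tfrac12q(x)\operatorname{tr}\big(\Sigma\nabla^2m(x)\big)+\nabla m(x)^\top\Sigma\nabla q(x)+o(1)\Big].$$

Divide by $F(x)\sim(I_Kh^d)^{1/2}q(x)$ and use $\nabla q/q=\nabla f/(2f)$ at $x$. This proves (3.6). □
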